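\documentclass[smallextended,envcountsect]{svjour3}
\smartqed
\usepackage{amssymb,amsmath,enumerate,framed}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{Homotopy Types and Connected Components of the Efficient Sets of Multiobjective Fractional Programming Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Topology of Efficient Sets in Multiobjective Fractional Programming}
\institute{}
\maketitle

\begin{abstract}
This paper determines the possible homotopy types of the solution sets of multiobjective fractional programs. For a possibly nonsmooth problem with $p$ convex--concave ratios and semialgebraic data, the sets of weakly efficient, efficient and Borwein properly efficient solutions are each homotopy equivalent to a compact polyhedron in $\R^{p-1}$. Conversely, every such homotopy type occurs for a \emph{linear} fractional problem in $p+1$ variables whose three solution sets coincide. We also settle the question whether the efficient set of a linear fractional problem in $n$ variables has at most $\min\{p,n\}$ connected components. This holds if $p=1$ or $n\le2$. In every other case there is no bound in terms of $p$ and $n$, and the largest number of components for $m$ constraints has the exact order $m^{\lfloor (n-1)/2\rfloor}$. Deciding whether the efficient set is disconnected is NP-hard for two objectives, and its simple connectedness is undecidable for six.
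\end{abstract}

\section{Introduction}

\emph{Multiobjective fractional programming} treats decisions that are judged by several ratios at once, such as cost per unit of output or risk per unit of return. Its optimality theory describes solutions one at a time. Chen, Liu, Lv, Ghosh and Yao \cite{Chen}, for instance, pass from the ratios $f_i/F_i$ to the differences $f_i-s_iF_i$ and study strong Karush--Kuhn--Tucker (KKT) conditions and duality at a Borwein properly efficient point. They propose this parametric problem as a basis for algorithms. A method that follows solutions continuously stays in one connected component of the solution set. One therefore needs to know what shape this set can have, and how many components.

These questions have mostly been studied for linear fractional problems. On a bounded polyhedron, the weakly efficient set is connected by Choo and Atkins \cite{ChooAtkins}, and the efficient set is connected by Benoist \cite{Benoist98} and Yen and Phuong \cite{YenPhuong}. On an unbounded polyhedron there may be two components \cite{ChooAtkins}, and a connected solution set need not be contractible \cite{HuyYen}. Hoa, Phuong and Yen \cite{HPY} constructed problems with $p$ objectives and $p$ components. Their work led to the question whether $\min\{p,n\}$ is always an upper bound, where $n$ is the number of variables; see also \cite{Yen}. Yen and Yao \cite{YenYao} showed that the components of a disconnected solution set are unbounded, and Huong, Yao and Yen \cite{HYY} showed that they are finite in number. Hieu \cite{Hieu19} gave exponential upper bounds, and lower bounds growing with $n$ for the larger class of monotone affine vector variational inequalities. He recently answered the weak Pareto part of a companion question of \cite{Yen} on convex quadratic problems \cite{Hieu26}. We know of no earlier answer to the question for linear fractional problems, and of no description of the homotopy types that occur.

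\begin{framed}
\noindent
The main result is a classification. \emph{Up to homotopy equivalence, the efficient sets of semialgebraic convex--concave fractional problems with $p$ objectives are exactly the compact polyhedra in $\R^{p-1}$.} The same is true of the weakly efficient sets and of the Borwein properly efficient sets. All these types already occur for linear fractional problems with a common denominator and $p+1$ variables.
\end{framed}

Unboundedness is essential here: on a compact feasible set, the efficient and weakly efficient sets are shown to be contractible. For linear fractional problems we then find the bound that replaces $\min\{p,n\}$. For fixed $p\ge2$ and $n$, the largest number of components has order $m^{\lfloor(n-1)/2\rfloor}$ in the number $m$ of constraints. In the plane it equals two.

Section~\ref{sec:2} fixes the notation and collects the tools. Section~\ref{sec:3} proves the restrictions on the solution sets, and Section~\ref{sec:4} shows that there are no further restrictions on their homotopy type. Components are counted in Section~\ref{sec:5}. Section~\ref{sec:6} concludes.

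\section{Preliminaries}\label{sec:2}

For $y,y'\in\R^p$, we write $y\leqq y'$ if $y'-y\in\R^p_+$, and $y<y'$ if $y'-y\in\R^p_{++}$. Let
\[
\Delta:=\Big\{\lambda\in\R^p_+:\sum_{i=1}^p\lambda_i=1\Big\},\qquad \Delta^\circ:=\Delta\cap\R^p_{++}.
\]
The symbol $\|\cdot\|$ denotes the maximum norm, $Q_R$ is the cube $\{x:\|x\|\le R\}$, and $\chi(A)$ is the number of connected components of $A$. A \emph{compact polyhedron} is the union of a finite geometric simplicial complex; it need not be convex. The contingent cone of $A$ at $a$ is $T(A,a)$, and $N_X(x)$ is the normal cone of a convex set $X$ at $x$.

\begin{framed}
\noindent
We consider the possibly nonsmooth problem
\[
\mbox{(NMFP)}\qquad \min\ \varphi(x):=\left(\frac{f_1(x)}{F_1(x)},\dots,\frac{f_p(x)}{F_p(x)}\right)\quad\mbox{s.t. } x\in X,
\]
always under the following assumption.
\begin{assumption}\label{ass}
The set $X\subseteq\R^n$ is nonempty, closed, convex and semialgebraic. The functions $f_i,F_i:X\to\R$ are continuous and semialgebraic, $f_i$ is convex, and $F_i$ is concave and positive. For each $i$, either $f_i\ge0$ on $X$ or $F_i$ is affine.
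\end{assumption}
If all $f_i$ and $F_i$ are affine and $X$ is given by $m$ linear inequalities, the problem is called \emph{linear fractional} and denoted by LMFP.
\end{framed}

\begin{definition}
A point $x\in X$ is called
\begin{enumerate}[(i)]
\item \emph{weakly efficient} if no $x'\in X$ satisfies $\varphi(x')<\varphi(x)$;
\item \emph{efficient} if no $x'\in X$ satisfies $\varphi(x')\leqq\varphi(x)$ and $\varphi(x')\ne\varphi(x)$;
\item \emph{Borwein properly efficient} if $T(\varphi(X)+\R^p_+,\varphi(x))\cap(-\R^p_+)=\{0\}$.
\end{enumerate}
The sets of these points are denoted by $E^w$, $E$ and $E^b$, respectively.
\end{definition}

We have $E^b\subseteq E\subseteq E^w$. By the Tarski--Seidenberg theorem \cite{BCR}, these sets are semialgebraic, as are the auxiliary sets built from the data below.

For $y\in\R^p$, $\lambda\in\Delta$ and $x,x'\in X$, put
\begin{align*}
X(y)&:=\{x\in X:\varphi(x)\leqq y\},\\
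\beta_\lambda(x,x')&:=\sum_{i=1}^p\lambda_i\big[F_i(x)f_i(x')-f_i(x)F_i(x')\big],\\
S(\lambda)&:=\{x\in X:\beta_\lambda(x,x')\ge0\ \text{ for all }x'\in X\}.
\end{align*}
With $s=\varphi(x)$, the $i$th bracket equals
\begin{equation}\label{eq:bracket}
F_i(x)\,(f_i-s_iF_i)(x')=F_i(x)F_i(x')\big(\varphi_i(x')-\varphi_i(x)\big).
\end{equation}
Thus $x\in S(\lambda)$ means that $x$ minimizes the sum of the parametric objectives $f_i-s_iF_i$ of \cite{Chen} with weights $\lambda_iF_i(x)$. This scaling makes $\beta_\lambda$ skew-symmetric. For LMFP, parts (ii) and (iii) of the next lemma are known; see \cite{Malivert,YenPhuong}.

\begin{lemma}\label{lem:basic}
\begin{enumerate}[{\rm (i)}]
\item If $X(y)\neq\emptyset$, then every $f_i-y_iF_i$ is convex, and $X(y)$ is closed and convex.
\item The function $\beta_\lambda$ is concave in $x$ and convex in $x'$. The set $S(\lambda)$ is closed and convex, and it is nonempty if $X$ is compact. Moreover, $E^w=\bigcup_{\lambda\in\Delta}S(\lambda)$.
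\item For {\rm LMFP}, $E=\bigcup_{\lambda\in\Delta^\circ}S(\lambda)$ and
\[
\beta_\lambda(x,x')=\langle T_\lambda(x),x'-x\rangle,\qquad T_\lambda(x)=M_\lambda x+q_\lambda,
\]
where the skew-symmetric matrix $M_\lambda$ and the vector $q_\lambda$ are linear in $\lambda$.
\item A point of $X\cap\operatorname{int}Q_R$ is (weakly) efficient on $X$ if and only if it is (weakly) efficient on $X\cap Q_R$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $F_i$ is not affine, then $\varphi_i\ge0$, and so $y_i\ge0$. Hence $f_i-y_iF_i$ is convex in both cases of Assumption~\ref{ass}.

(ii) Convexity in $x'$ follows from (i) and \eqref{eq:bracket}, and concavity in $x$ from skew-symmetry. So $S(\lambda)$ is closed and convex. For compact $X$, the minimax theorem gives
\[
\max_x\min_{x'}\beta_\lambda(x,x')=\min_{x'}\max_x\beta_\lambda(x,x')\ge\min_{x'}\beta_\lambda(x',x')=0.
\]
A point $x$ is weakly efficient exactly when the $p$ convex functions \eqref{eq:bracket} of $x'$ are nowhere simultaneously negative. By Gordan's alternative for convex functions \cite{FGH}, this means that a convex combination of them is nonnegative on $X$.

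(iii) By \eqref{eq:bracket}, $x$ is efficient exactly when it is efficient for these $p$ affine functions of $x'$. On a convex polyhedron this means that $x$ minimizes a strictly positive combination of them \cite{Isermann}. Finally, $T_\lambda(x)=\sum_i\lambda_i[F_i(x)\nabla f_i-f_i(x)\nabla F_i]$, whose linear part is skew-symmetric.

(iv) Let $s=\varphi(x)$. The convex functions $f_i-s_iF_i$ vanish at $x$. So if $x'$ dominates $x$, strictly or not, then every point of the segment $(x,x']$ dominates $x$ in the same sense. \qed
\end{proof}

We need two standard facts about semialgebraic sets. They are stated without closedness assumptions, since $E$ and $E^b$ need not be closed.

\begin{lemma}\label{lem:sa}
Let $A\subseteq\R^k$ be semialgebraic.
\begin{enumerate}[{\rm (i)}]
\item For large $R$, the set $A\cap Q_R$ is a deformation retract of $A$.
\item There is a semialgebraic deformation retraction of $A$ onto a compact subset that is homeomorphic to a compact polyhedron in $\R^k$.
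\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Hardt's theorem \cite[Theorem 9.3.2]{BCR}, the map $\|\cdot\|:A\to\R$ is a trivial fibration over some interval $[R,\infty)$.

(ii) We may assume that $A$ is bounded, since $\R^k$ is semialgebraically homeomorphic to an open cube. By the triangulation theorem \cite{Hironaka}, we may then assume that $A$ is a finite union of open simplices of a complex in $\R^k$. In the barycentric subdivision, take the subcomplex spanned by the barycenters of these simplices. Shrinking the barycentric coordinates of all other vertices to zero, and renormalizing, deforms $A$ within itself onto this subcomplex. \qed
\end{proof}

\begin{lemma}\label{lem:vietoris}
Let $\pi:A\to B$ be a continuous semialgebraic surjection with convex fibers. If preimages of compact sets are compact, then $\pi$ is a homotopy equivalence.
\end{lemma}

\begin{proof}
By the theorems of Smale \cite{Smale} and Whitehead, a continuous surjection of compact polyhedra with contractible and locally contractible fibers is a homotopy equivalence. This applies to $\pi^{-1}(C)\to C$ for every compact semialgebraic $C\subseteq B$.

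The homotopy groups of a semialgebraic set, and its set of path components, are the direct limits of those of its compact semialgebraic subsets. Indeed, the deformation in Lemma~\ref{lem:sa}(ii) moves each such subset into the compact retract, and its track is again compact and semialgebraic. Every compact semialgebraic subset of $A$ lies in some $\pi^{-1}(C)$. Hence $\pi$ is a weak homotopy equivalence. Both spaces have the homotopy type of finite complexes, so Whitehead's theorem applies. \qed
\end{proof}

\section{Necessary topological conditions for the solution sets of NMFP}\label{sec:3}

This section shows that the number of objectives limits the topology of the solution sets, whatever the number of variables and constraints.

\begin{theorem}\label{thm:necessary}{\rm [General feasible set]}
Each of the sets $E^w$, $E$ and $E^b$ of {\rm NMFP} is empty or homotopy equivalent to a compact polyhedron in $\R^{p-1}$.
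\end{theorem}

\begin{proof}
Let $\cE$ be one of the three sets. By Lemma~\ref{lem:sa}, it suffices to show that $\cE\cap Q_R$ is homotopy equivalent to a semialgebraic subset of $\R^{p-1}$.

For $\cE=E^w$, consider the compact set
\begin{equation}\label{eq:Gamma}
\Gamma_R:=\{(\lambda,x):\lambda\in\Delta,\ x\in S(\lambda)\cap Q_R\}.
\end{equation}
Its projections have the images $E^w\cap Q_R$ and a subset $\Delta_R$ of the $(p-1)$-dimensional simplex $\Delta$. Both have convex fibers, because $\beta_\lambda$ is linear in $\lambda$ and $S(\lambda)$ is convex. By Lemma~\ref{lem:vietoris}, $E^w\cap Q_R$ is homotopy equivalent to $\Delta_R$.

Now let $\cE$ be $E$ or $E^b$, and put $B:=\varphi(\cE\cap Q_R)$. Whether a feasible point belongs to $\cE$ depends only on its objective value. So the preimage in $\cE\cap Q_R$ of a compact set $C\subseteq B$ is the compact set $Q_R\cap\varphi^{-1}(C)$. For $y\in B$, efficiency gives $\varphi^{-1}(y)=X(y)$, which is convex. By Lemma~\ref{lem:vietoris}, $\cE\cap Q_R$ is homotopy equivalent to $B$.

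The difference $d$ of two points of $B$ satisfies $\min_id_i\le0\le\max_id_i$. Therefore
\[
\|d\|\le\max_id_i-\min_id_i\le2\max_i|d_i-d_p|,
\]
and $y\mapsto(y_1-y_p,\dots,y_{p-1}-y_p)$ maps $B$ homeomorphically onto a semialgebraic subset of $\R^{p-1}$. \qed
\end{proof}

\begin{theorem}\label{thm:compact}{\rm [Compact feasible set]}
If $X$ is compact, then $E^w$ and $E$ are contractible.
\end{theorem}

\begin{proof}
Take $R$ with $X\subseteq Q_R$ in \eqref{eq:Gamma}. Lemma~\ref{lem:basic}(ii) gives $\Delta_R=\Delta$, so $E^w$ is contractible.

To treat $E$, put $Y_0:=\varphi(X)+\R^p_{++}$ and $Y:=Y_0\cup\varphi(E)$. The set $Y$ is contractible. Indeed, translation along $(1,\dots,1)$ deforms it into $Y_0$. For a fixed $\bar y\in Y_0$, we can then move $y$ linearly to the componentwise maximum of $y$ and $\bar y$, and from there to $\bar y$.

Fix $\lambda\in\Delta^\circ$, and for $y\in Y$ define
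\[
\Psi(y):=\{x\in X(y):\beta_\lambda(x,x')\ge0\ \text{ for all }x'\in X(y)\}.
\]
This set is nonempty, compact and convex, by Lemma~\ref{lem:basic}(ii) applied on $X(y)$. It lies in $E$, since a point $x'$ dominating $x\in X(y)$ belongs to $X(y)$ and has $\beta_\lambda(x,x')<0$. If $y\in\varphi(E)$, then $\varphi$ is constant on $X(y)$, and so $\Psi(y)=X(y)$.

We claim that the graph $\Gamma$ of $\Psi$ is closed in $Y\times X$. Let $(y^k,x^k)\in\Gamma$ converge to $(y,x)$ with $y\in Y$. Then $x\in X(y)$, which suffices if $y\in\varphi(E)$. Otherwise there is $\bar x\in X$ with $\varphi(\bar x)<y$. For $x'\in X(y)$ and $0<\theta<1$, Lemma~\ref{lem:basic}(i) shows that $x_\theta:=(1-\theta)x'+\theta\bar x$ satisfies $\varphi(x_\theta)<y$. For large $k$ we thus have $x_\theta\in X(y^k)$ and $\beta_\lambda(x^k,x_\theta)\ge0$. Letting $k\to\infty$ and then $\theta\to0$ proves the claim.

Lemma~\ref{lem:vietoris} now applies to $\Gamma\to Y$, so $\Gamma$ is contractible. The identity of $E$ is the composition of the map $x\mapsto(\varphi(x),x)$ into $\Gamma$ with the projection $\Gamma\to E$. Hence $E$ is contractible. \qed
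\end{proof}

\begin{remark}
Contractibility of efficient frontiers in the objective space was studied by Peleg \cite{Peleg} for convex sets and by Benoist \cite{Benoist03} beyond convexity. The idea of retracting a set of dominated values onto the frontier comes from that line of work. Here the convex-valued map $\Psi$ takes the place of the retraction and acts in the decision space.
\end{remark}

\section{Realization of all homotopy types by LMFP}\label{sec:4}

This section proves the converse of Theorem~\ref{thm:necessary}. We start from a linear multiobjective problem on a polytope and send one face to infinity by the projective change of variables of Charnes and Cooper \cite{CC}. The objectives become linear fractional, and the efficient points on that face disappear. We first show the mechanism in an example.

\begin{example}\label{ex:three}
Let $p=2$, $n=3$ and
\begin{gather*}
\varphi(x)=\left(\frac{2x_2+1+7x_1}{x_3},\ \frac{2x_2+1-7x_1}{x_3}\right),\\
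X=\{x:\ 0\le x_2+1\le4x_3,\ \ 4|x_1|\le x_2+1+4x_3,\ \ 2|x_1|\le x_2+x_3\}.
\end{gather*}
Then $x_3>0$ on $X$. In the coordinates $(t,y,z)=(x_1,x_2+1,x_2)/x_3$, the objectives are $y+z\pm7t$ and the constraints read
\[
u(t):=\max\{0,4|t|-4\}\le y\le4,\qquad v(t):=2|t|-1\le z<y.
\]
For fixed $t\in[-2,2]$, the infimum of $y+z$ is $V(t)=\max\{u(t),v(t)\}+v(t)$. A point that does not attain it can be improved in both objectives. A point that attains it is efficient, because $V$ has Lipschitz constant $6<7$. The infimum is attained exactly when $u(t)>v(t)$, that is, when $|t|<\frac12$ or $|t|>\frac32$. Hence
\[
E=E^w=\{(r,-1,2|r|+1):r\in\R\}\cup\{(\pm\tfrac{3r+1}{2},\,2r+1,\,r):r\ge1\}.
\]
This set has three components, whereas $\min\{p,n\}=2$.
\end{example}

\begin{definition}\label{def:circuit}
Let $d\ge1$. A \emph{circuit} of length $k$ on $[0,1]^d$ is a list of functions
\[
\psi_j=u_j-v_j:[0,1]^{d+j-1}\to[0,1],\qquad j=1,\dots,k,
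\]
where each $u_j$ and each $v_j$ is a maximum of finitely many affine functions. Its \emph{size} is the total number of these affine functions. Given $t\in[0,1]^d$, put $r_j:=\psi_j(t,r_1,\dots,r_{j-1})$ successively. The \emph{output} of the circuit is $\omega(t):=r_k$.
\end{definition}

\begin{proposition}\label{prop:circuit}
Let $\omega\not\equiv0$ be the output of a circuit of length $k$ and size $\nu$ on $[0,1]^d$. There is an {\rm LMFP} with a common denominator and with
\[
p=d+1,\qquad n=d+2k,\qquad m=\nu+3k+2d,
\]
such that $E^b=E=E^w$ is homeomorphic to $\{t\in[0,1]^d:\omega(t)>0\}$. For a rational circuit, the data are rational and computable in polynomial time.
\end{proposition}

\begin{proof}
\emph{Step 1: a linear program evaluates the circuit.} Let $L\ge1$ be a common Lipschitz constant of all $u_j$ and $v_j$, let $U$ be an upper bound of all $u_j$, and put $\eta:=1/(6L)$. For $\xi=(t,y,z)\in\R^d\times\R^k\times\R^k$, write
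\[
w^j:=(t,\,y_1-z_1,\dots,y_j-z_j),\qquad G(\xi):=\sum_{j=1}^k\eta^{j-1}(y_j+z_j).
\]
Let $P$ be the polytope defined by $t\in[0,1]^d$ and, for $j=1,\dots,k$,
\begin{equation}\label{eq:level}
u_j(w^{j-1})\le y_j\le U,\qquad v_j(w^{j-1})\le z_j,\qquad 0\le y_j-z_j\le1.
\end{equation}
These are $\nu+3k+2d$ linear inequalities. Let $\sigma(t)\in P$ be the point over $t$ with $y_j=u_j(w^{j-1})$ and $z_j=v_j(w^{j-1})$ for all $j$. The map $\sigma$ is continuous. We claim that $\sigma(t)$ is the only minimizer of $G$ among the points of $P$ over $t$, and that $V:=G\circ\sigma$ is $3L$-Lipschitz.

Let $V_j(w)$ be the minimum of $\sum_{i>j}\eta^{i-j-1}(y_i+z_i)$ under the constraints \eqref{eq:level} with indices $i>j$, given $w^j=w$. Then $V_k=0$. Suppose that $V_j$ is $3L$-Lipschitz, so that $\eta V_j$ is $\frac12$-Lipschitz. The number $V_{j-1}(w)$ is the minimum of
\[
y_j+z_j+\eta V_j(w,y_j-z_j)
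\]
over the feasible pairs $(y_j,z_j)=(u_j(w)+a,v_j(w)+b)$, where $a,b\ge0$. The pair with $a=b=0$ is feasible. Any other pair gives a value that is larger by at least $a+b-\frac12|a-b|>0$. Thus the minimizer is unique, and
\[
V_{j-1}(w)=u_j(w)+v_j(w)+\eta V_j(w,\psi_j(w))
\]
has Lipschitz constant at most $2L+\frac12\cdot2L=3L$. Backward induction proves the claim, with $V=V_0$.

\emph{Step 2: the objectives.} Put $e_i(t):=t_i$ for $i\le d$ and $e_{d+1}(t):=-\sum_{i\le d}t_i$. These functions sum to zero, so $\max_ie_i(t)\ge\|t\|/d$. Define the linear functions
\[
c_i(\xi):=G(\xi)+4Ld\,e_i(t)\quad(i=1,\dots,d+1),\qquad h(\xi):=y_k-z_k,
\]
and consider the minimization of $c=(c_1,\dots,c_{d+1})$ on $P^+:=\{\xi\in P:h(\xi)>0\}$. Note that $h\ge0$ on $P$ and $h(\sigma(t))=\omega(t)$.

If $\xi\in P^+$ lies over $t$ and $\xi\ne\sigma(t)$, then the midpoint of $\xi$ and $\sigma(t)$ belongs to $P^+$ and is strictly better in every objective. So $\xi$ is not weakly efficient.

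Conversely, let $\omega(t)>0$, and let $\xi'\in P$ lie over $t'$. Put $\gamma:=G(\xi')-V(t')\ge0$ and $D:=c(\xi')-c(\sigma(t))$. Then
\[
D_i=\gamma+V(t')-V(t)+4Ld\,e_i(t'-t).
\]
It follows that
\[
\max_iD_i\ge\gamma+L\|t'-t\|,\qquad \|D\|\le(3+4d^2)\big(\gamma+L\|t'-t\|\big).
\]
Hence $D$ belongs to the closed cone
\[
\Theta:=\{D:(3+4d^2)\max_iD_i+\min_iD_i\ge0\}.
\]
Since $\Theta+\R^p_+=\Theta$, the contingent cone of $c(P^+)+\R^p_+$ at $c(\sigma(t))$ lies in $\Theta$. Also $\Theta\cap(-\R^p_+)=\{0\}$. So $\sigma(t)$ is Borwein properly efficient. All three solution sets therefore equal $\sigma(\{\omega>0\})$, which is homeomorphic to $\{\omega>0\}$.

\emph{Step 3: the change of variables.} Write $P=\{\xi:A\xi\leqq b\}$, and define
\[
X:=\{(\xi,\tau):A\xi\leqq\tau b,\ h(\xi)=1\},\qquad \varphi_i(\xi,\tau):=\frac{c_i(\xi)}{\tau}.
\]
The constraints include $0\le t_1\le\tau$, so $\tau\ge0$. If $\tau=0$, then $\xi=0$ because $P$ is bounded, which contradicts $h(\xi)=1$. Thus $\tau>0$ on $X$. The map $(\xi,\tau)\mapsto\xi/\tau$ is a homeomorphism of $X$ onto $P^+$, with inverse $\xi\mapsto(\xi,1)/h(\xi)$, and it preserves objective values. Eliminating $y_k=z_k+1$ leaves an LMFP in $d+2k$ variables. For a rational circuit, $L$ and $U$ can be read off from the coefficients, which gives the last assertion. \qed
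\end{proof}

\begin{theorem}\label{thm:universal}{\rm [Realization]}
Let $p\ge2$, and let $K\subseteq\R^{p-1}$ be a nonempty compact polyhedron. There is an {\rm LMFP} with $p$ objectives, $p+1$ variables and a common denominator such that $E^b=E=E^w$ is homotopy equivalent to $K$.
\end{theorem}

\begin{proof}
We may assume that $K\subseteq[0,1]^{p-1}$. Cut the cube by finitely many hyperplanes so that $K$ is a union of the resulting cells, and take the barycentric subdivision. In this triangulation, a simplex lies in $K$ if and only if all its vertices do. Let $\psi$ be affine on each simplex, equal to $1$ at the vertices in $K$ and to $0$ at the others. Shrinking the barycentric coordinates of the latter vertices to zero, and renormalizing, is a deformation retraction of $\{\psi>0\}$ onto $K$.

Let $\ell_1,\dots,\ell_N$ be nonconstant affine functions whose zero sets cover the simplices of codimension one. Put $v:=C\sum_j|\ell_j|$ and $u:=\psi+v$. For large $C$, the slope of $u$ along a line does not decrease when the line crosses one of these zero sets. Hence $u$ is convex on the cube, and it is the maximum of its affine pieces there. So $\psi=u-v$ is a circuit of length one, and Proposition~\ref{prop:circuit} applies. \qed
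\end{proof}

Theorems~\ref{thm:necessary} and \ref{thm:universal} together give the classification stated in the introduction; the case $p=1$ is trivial. For example, with two objectives every component is contractible, and with three objectives every component has a free fundamental group. With more objectives the situation changes completely.

\begin{corollary}\label{cor:undecidable}
Every finitely presented group is the fundamental group of the connected efficient set of an {\rm LMFP} with rational data, six objectives and seven variables. No algorithm decides whether the efficient set of such a problem is simply connected.
\end{corollary}

\begin{proof}
From a finite presentation one constructs a connected two-dimensional simplicial complex with that fundamental group. Placing its vertices at rational points of the moment curve embeds it in $\R^5$. The proof of Theorem~\ref{thm:universal} then produces rational data effectively. By the Adian--Rabin theorem \cite{Rabin}, triviality of a finitely presented group is undecidable. \qed
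\end{proof}

\section{The number of connected components for LMFP}\label{sec:5}

We now count the components of $E$ and $E^w$ in terms of the size of the problem. Throughout this section, the pair $(\cE,\Lambda)$ stands for $(E,\Delta^\circ)$ or $(E^w,\Delta)$. By Lemma~\ref{lem:basic},
\begin{equation}\label{eq:kkt}
\cE=\{x\in X:-T_\lambda(x)\in N_X(x)\ \text{ for some }\lambda\in\Lambda\}.
\end{equation}
For $\cE=E$, this is the set of strong KKT points.

\begin{theorem}\label{thm:order}{\rm [Exact order of growth]}
Fix $p\ge2$ and $n\ge1$. There are constants $c,C>0$ such that, for every $m\ge1$, the largest value of $\chi(\cE)$ among all {\rm LMFP} with $p$ objectives, $n$ variables and at most $m$ inequalities lies between
\[
c\,m^{\lfloor(n-1)/2\rfloor}\qquad\text{and}\qquad C\,m^{\lfloor(n-1)/2\rfloor}.
\]
More precisely, for all $k,N\ge1$ there is a problem with $p=2$, $n=2k+1$ and $m=k(2N+4)+2$ for which $E^b=E=E^w$ has exactly $2^{k-1}N^k$ components.
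\end{theorem}

\begin{proof}
\emph{Lower bound.} On $[0,1]$, the zigzag function $\zeta(t):=2\operatorname{dist}(Nt,\mathbb Z)$ equals $u-v$, where
\[
u(t)=2Nt+4N\sum_{j=1}^{N-1}\Big(t-\frac jN\Big)_+,\qquad v(t)=4N\sum_{j=1}^N\Big(t-\frac{2j-1}{2N}\Big)_+ .
\]
These convex functions have $N$ and $N+1$ affine pieces. Applying $\zeta$ successively $k$ times is a circuit of size $k(2N+1)$ with output $\omega(t)=2\operatorname{dist}(2^{k-1}N^kt,\mathbb Z)$. The set $\{\omega>0\}$ consists of $2^{k-1}N^k$ disjoint open intervals, so Proposition~\ref{prop:circuit} gives the last assertion. Repeating an objective or adding a variable that does not occur in the data leaves the number of components unchanged. Taking $k=\lfloor(n-1)/2\rfloor$ and the largest admissible $N$ gives the lower bound for $n\ge3$ and large $m$. The remaining cases follow by decreasing $c$.

\emph{Upper bound.} Passing to the affine hull, we may assume that $X$ has interior points. We may also assume that $\chi(\cE)\ge2$. This number is finite because $\cE$ is semialgebraic.

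We first recover the fact, due to \cite{YenYao}, that every component is unbounded. Suppose that a component $K$ is bounded. Choose $R$ such that $\operatorname{int}Q_R$ contains the closure of $K$ and a point of another component. By Lemma~\ref{lem:basic}(iv), $K$ is a proper, open and closed subset of the corresponding solution set on $X\cap Q_R$. This contradicts Theorem~\ref{thm:compact}.

Now choose $R$ so that every component meets $\operatorname{int}Q_R$, and so that neither $R$ nor $-R$ is an endpoint of the range of a coordinate on a face of $X$. Let $H$ be one of the $2n$ hyperplanes $x_i=\pm R$. If $H$ meets a face of $X$, then it meets the relative interior of that face. Take $R'\ge R$ so large that the polytope $\Pi:=X\cap H\cap Q_{R'}$ contains a relative interior point of each such face. Every component of $\cE$ meets the boundary of $Q_R$, and hence one of these $2n$ polytopes. It therefore suffices to bound $\chi(\cE\cap\Pi)$.

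Choose a relative interior point $x_G$ of each nonempty face $G$ of $\Pi$. For each nonempty face $\Phi$ of $X$, choose a relative interior point $w_\Phi$ of its normal cone. Call $(\mathcal C,\mathcal D)$ \emph{admissible} if $\mathcal C$ is a nonempty chain of nonempty faces of $\Pi$, and $\mathcal D$ is a chain of faces of $X$ that contain every member of $\mathcal C$. For such a pair, let $\cE(\mathcal C,\mathcal D)$ be the set of points $x\in\operatorname{co}\{x_G:G\in\mathcal C\}$ such that
\[
-T_\lambda(x)\in\operatorname{cone}\{w_\Phi:\Phi\in\mathcal D\}\quad\text{for some }\lambda\in\Lambda.
\]
By \eqref{eq:kkt}, these sets lie in $\cE\cap\Pi$. They also cover it. Indeed, for $x\in\cE\cap\Pi$, the barycentric subdivision of the smallest face of $\Pi$ containing $x$ supplies $\mathcal C$, and that of the pointed cone $N_X(x)$ supplies $\mathcal D$.

By the choice of $R'$, the map $\Phi\mapsto\Phi\cap\Pi$ is injective on the faces of $X$ that meet $\Pi$. An admissible pair thus gives the chain $\mathcal C\cup\{\Phi\cap\Pi:\Phi\in\mathcal D\}$ of faces of $\Pi$. This chain has at most $n$ members and arises from at most $4^n$ pairs. Among polytopes with given dimension and number of vertices, the cyclic polytope has the largest number of chains of faces \cite{BE}. The polytope $\Pi$ has dimension at most $n-1$ and at most $m+2n$ facets. By polarity, it has $O(m^{\lfloor(n-1)/2\rfloor})$ chains.

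Finally, $\cE(\mathcal C,\mathcal D)$ is a projection of a set defined by $O(n+p)$ polynomial conditions of degree at most two in $O(n+p)$ variables. The number of components of such a set is bounded in terms of $n$ and $p$ alone \cite{BCR}. Summing over the admissible pairs gives the upper bound. \qed
\end{proof}

\begin{remark}
For $k=1$, Theorem~\ref{thm:order} gives any prescribed number of components with two objectives and three variables. For $N=2$ and odd $n\ge3$, it gives $2^{n-2}$ components with two objectives and $4n-2$ inequalities. So a general upper bound must be exponential, as those of \cite{Hieu19} are. The repeated folding is modeled on the deformed products that give polytopes with large planar shadows \cite{AZ}.
\end{remark}

To finish the question about $\min\{p,n\}$, it remains to find the exact bound for $n\le2$.

\begin{lemma}\label{lem:segment}
Let $Z\subseteq\R^n$ be a convex polyhedron and $M$ a skew-symmetric matrix, possibly zero. Let $\kappa_\theta>0$ and $q_\theta\in\R^n$ be affine in $\theta\in[0,1]$, and put
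\[
Z_\theta:=\{x\in Z:-\kappa_\theta Mx-q_\theta\in N_Z(x)\}.
\]
If $Z_0$ and $Z_1$ are nonempty, then $\bigcup_\theta Z_\theta$ is connected.
\end{lemma}

\begin{proof}
The operator $A:=M+N_Z$ is maximal monotone. So its inverse has convex values, and the closure of its range is convex \cite[Chapter 12]{RW}. Its graph is a finite union of convex polyhedra, so the range is closed. We have $Z_\theta=A^{-1}(-q_\theta/\kappa_\theta)$, and the points $-q_\theta/\kappa_\theta$ fill a segment $W$. The endpoints of $W$ lie in the range, and hence all of $W$ does.

The set $\{(x,w):w\in W\cap A(x)\}$ is a finite union of convex polyhedra. Suppose that it splits into two disjoint nonempty closed parts. Each part is a union of some of these polyhedra, so its projection to $W$ is closed. The two projections cover $W$, and they are disjoint because the fibers are convex. This is impossible. So the set is connected, and so is its projection $\bigcup_\theta Z_\theta$. \qed
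\end{proof}

\begin{theorem}\label{thm:plane}{\rm [The bound $\min\{p,n\}$]}
The supremum of $\chi(\cE)$ over all {\rm LMFP} with $p$ objectives and $n$ variables equals
\[
\begin{cases}
1,&\text{if }p=1\text{ or }n=1,\\
2,&\text{if }p\ge2\text{ and }n=2,\\
\infty,&\text{if }p\ge2\text{ and }n\ge3.
\end{cases}
\]
\end{theorem}

\begin{proof}
The third case follows from Theorem~\ref{thm:order}. For $p=1$, the solution set is convex. For $n=1$, we have $M_\lambda=0$, and Lemma~\ref{lem:segment} joins any two points of $\cE$.

Let $n=2$. The objectives $(1\pm2x_1)/x_2$ on $\{|x_1|\le1,\ x_2\ge1\}$ become $z\pm2t$ on $\{|t|\le z\le1,\ z>0\}$ under $(t,z)=(x_1,1)/x_2$. As in Example~\ref{ex:three}, the solutions are the points with $z=|t|$, so two components occur. We show that there are never more. Write $M_\lambda=\kappa(\lambda)J$, where $J(x_1,x_2)=(-x_2,x_1)$ and $\kappa$ is linear.

\emph{Case 1: $X$ contains no line.} Take three points $x^j\in S(\lambda^j)$ with $\lambda^j\in\Lambda$. We show that two of them lie in one component. With $\hat x:=(x,1)$, we can write
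\[
\beta_\lambda(x,x')=\det(a_\lambda,\hat x,\hat x'),
\]
where $a_\lambda\in\R^3$ is linear in $\lambda$. If some $a_{\lambda^j}$ vanishes, then $\cE=X$. Otherwise, choose a linear function $\ell$ on $\R^3$ that is positive at the three points $\hat x^j$ and negative at $(d,0)$ for every nonzero recession direction $d$ of $X$. This is possible because the recession cone is pointed. These conditions are open, so we can also arrange that $\ell(a_{\lambda^j})\ne0$ for all $j$. After renumbering, $\ell(a_{\lambda^1})$ and $\ell(a_{\lambda^2})$ have the same sign.

The set $\{x\in X:\ell(\hat x)\ge0\}$ is a polytope. Hence $x\mapsto\hat x/\ell(\hat x)$ maps $X':=\{x\in X:\ell(\hat x)>0\}$ homeomorphically onto a closed convex polyhedron $Z$ in the plane $\ell=1$. This map preserves the sign of the determinant above. In affine coordinates on that plane, $\det(a_\lambda,z,z')$ has the form
\[
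\langle\rho\,\ell(a_\lambda)Jz+\tilde q_\lambda,\ z'-z\rangle,
\]
with a constant $\rho\neq0$ and with $\tilde q_\lambda$ linear in $\lambda$. Apply Lemma~\ref{lem:segment} along $[\lambda^1,\lambda^2]$ and return to $X'$. We obtain a connected set containing $x^1$ and $x^2$. Each of its points $x$ satisfies $\beta_\lambda(x,\cdot)\ge0$ on $X'$ for some $\lambda\in\Lambda$. This affine function vanishes at $x$, and $X'$ is a neighborhood of $x$ in $X$. So it is nonnegative on $X$, and $x\in\cE$.

\emph{Case 2: $X$ contains a line.} After a linear change of variables, $X=I\times\R$ with a closed interval $I$. The positive functions $F_i$ then depend only on $x_1$. Let $\cE_+$, $\cE_-$ and $\cE_0$ be the unions of the sets $S(\lambda)$, $\lambda\in\Lambda$, with $\kappa(\lambda)$ positive, negative and zero. By Lemma~\ref{lem:segment}, each is empty or connected. Suppose that all three are nonempty. If $\kappa(\lambda)=0$, then $S(\lambda)$ is a face of $X$. So either $\cE=X$, or $\cE_0$ contains a line $\{e\}\times\R$. It suffices to show that this line meets $\cE_+\cup\cE_-$.

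Put $\alpha_i:=\partial f_i/\partial x_2$. The second coordinate of $T_\lambda(x)$ is
\[
\tau_\lambda(x_1):=\sum_i\lambda_i\alpha_iF_i(x_1),
\]
an affine function with slope $\kappa(\lambda)$. Take $\bar x\in S(\bar\lambda)$ with $\kappa(\bar\lambda)\ne0$. Then $\tau_{\bar\lambda}(\bar x_1)=0$, so the numbers $\alpha_i$ take both signs. Hence $\{\lambda\in\R^p_{++}:\tau_\lambda(e)=0\}$ is a nonempty open part of a hyperplane.

If $\kappa$ vanished on this set, there would be a number $b$ with $\kappa(\lambda)=b\,\tau_\lambda(e)$ for all $\lambda$. This would give
\[
\tau_\lambda(\bar x_1)=\big(1+b(\bar x_1-e)\big)\tau_\lambda(e)\quad\text{for all }\lambda.
\]
The factor is nonzero, as one sees by taking for $\lambda$ the $i$th unit vector with $\alpha_i\ne0$. We would get $\tau_{\bar\lambda}(e)=0$ and then $\kappa(\bar\lambda)=0$, a contradiction.

So there is $\lambda\in\Delta^\circ$ with $\tau_\lambda(e)=0$ and $\kappa(\lambda)\ne0$. On $\{e\}\times\R$, the second coordinate of $T_\lambda$ is zero and the first has the nonzero slope $-\kappa(\lambda)$. Thus $T_\lambda$ vanishes at a point of this line, and that point lies in $\cE_+\cup\cE_-$. \qed
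\end{proof}

The last result shows that connectedness is hard to test already for two objectives. Encoding {\sc Partition} by two slightly different exponential paths is an idea of Disser and Skutella \cite{DS}, who used it for the simplex method.

\begin{theorem}\label{thm:np}{\rm [Complexity]}
It is NP-hard to decide whether the efficient set of an {\rm LMFP} with two objectives and rational data is disconnected. The same holds for $E^w$ and $E^b$.
\end{theorem}

\begin{proof}
Given positive integers $a_1,\dots,a_N$, the NP-complete problem {\sc Partition} asks whether $\sum_j\varepsilon_ja_j=0$ for some $\varepsilon\in\{-1,1\}^N$. Put
\[
\delta:=\frac{3^{-N-2}}{\sum_ja_j},\qquad c_0^\pm:=\frac12,\qquad c_j^\pm:=3^{-j-1}\pm\delta a_j\quad(j=1,\dots,N).
\]
For either sign, each $c_j^\pm$ exceeds the sum of all later ones. For $t\in[0,1]$, define
\[
r_{-1}^\pm:=t,\qquad r_j^\pm:=|r_{j-1}^\pm-c_j^\pm|\quad(j=0,\dots,N),\qquad \omega(t):=\tfrac12(r_N^++r_N^-).
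\]
Then $\omega$ is the output of a rational circuit of polynomial encoding length. Backward induction shows that $r_N^\pm$ vanishes exactly at the $2^N$ distinct points $\frac12+\sum_{j\ge1}\varepsilon_jc_j^\pm$, all of which lie in $(0,1)$. A common zero corresponds to sign vectors $\varepsilon,\varepsilon'$ with
\[
\sum_j(\varepsilon_j-\varepsilon_j')3^{-j-1}=-\delta\sum_j(\varepsilon_j+\varepsilon'_j)a_j.
\]
The right side has absolute value at most $2\cdot3^{-N-2}$. If $\varepsilon\ne\varepsilon'$, the left side has absolute value at least $3^{-N-1}$. So the equation holds exactly when $\varepsilon=\varepsilon'$ and $\sum_j\varepsilon_ja_j=0$. Proposition~\ref{prop:circuit} now gives, in polynomial time, a problem with $E^b=E=E^w$ and
\[
\chi(E)=1+\#\Big\{\varepsilon\in\{-1,1\}^N:\sum_j\varepsilon_ja_j=0\Big\}.
\]
This set is disconnected exactly when the instance has a solution. \qed
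\end{proof}

\section{Conclusions}\label{sec:6}

For semialgebraic convex--concave fractional programs with $p$ objectives, the solution sets have precisely the homotopy types of compact polyhedra in $\R^{p-1}$. Linear fractional problems already realize all of them, and passing to Borwein properly efficient solutions removes none. The efficient and weakly efficient sets are contractible when the feasible set is compact. For linear fractional problems, the bound $\min\{p,n\}$ on the number of components holds exactly when $p=1$ or $n\le2$. Otherwise the worst case has order $m^{\lfloor(n-1)/2\rfloor}$. A method that traces strong KKT points continuously may therefore need exponentially many starting points, even with two objectives.

Two questions remain open. The first is to classify the homotopy types when both $p$ and $n$ are prescribed and $3\le n\le p$. The second is whether the constant $C$ in Theorem~\ref{thm:order} can be chosen independently of $p$, as it can for $n\le2$.

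\begin{thebibliography}{99}

\bibitem{AZ} Amenta, N., Ziegler, G.M.: Deformed products and maximal shadows of polytopes. Contemp. Math. 223, 57--90 (1999)

\bibitem{Benoist98} Benoist, J.: Connectedness of the efficient set for strictly quasiconcave sets. J. Optim. Theory Appl. 96, 627--654 (1998)

\bibitem{Benoist03} Benoist, J.: Contractibility of efficient frontier of simply shaded sets. J. Global Optim. 25, 321--335 (2003)

\bibitem{BE} Billera, L.J., Ehrenborg, R.: Monotonicity of the cd-index for polytopes. Math. Z. 233, 421--441 (2000)

\bibitem{BCR} Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)

\bibitem{CC} Charnes, A., Cooper, W.W.: Programming with linear fractional functionals. Naval Res. Logist. Quart. 9, 181--186 (1962)

\bibitem{Chen} Chen, J., Liu, L., Lv, Y., Ghosh, D., Yao, J.-C.: Second-order strong optimality and second-order duality for nonsmooth constrained multiobjective fractional programming problems. arXiv preprint (2024)

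\bibitem{ChooAtkins} Choo, E.U., Atkins, D.R.: Connectedness in multiple linear fractional programming. Management Sci. 29, 250--255 (1983)

\bibitem{DS} Disser, Y., Skutella, M.: The simplex algorithm is NP-mighty. ACM Trans. Algorithms 15, Article 5 (2019)

\bibitem{FGH} Fan, K., Glicksberg, I., Hoffman, A.J.: Systems of inequalities involving convex functions. Proc. Amer. Math. Soc. 8, 617--622 (1957)

\bibitem{Hieu19} Hieu, V.T.: Numbers of the connected components of the solution sets of monotone affine vector variational inequalities. J. Global Optim. 73, 223--237 (2019)

\bibitem{Hieu26} Hieu, V.T.: A connectedness result for convex polynomial multi-objective optimization without boundedness. arXiv:2610.01029 (2026)

\bibitem{Hironaka} Hironaka, H.: Triangulations of algebraic sets. Proc. Sympos. Pure Math. 29, 165--185 (1975)

\bibitem{HPY} Hoa, T.N., Phuong, T.D., Yen, N.D.: Linear fractional vector optimization problems with many components in the solution sets. J. Ind. Manag. Optim. 1, 477--486 (2005)

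\bibitem{HYY} Huong, N.T.T., Yao, J.-C., Yen, N.D.: Connectedness structure of the solution sets of vector variational inequalities. Optimization 66, 889--901 (2017)

\bibitem{HuyYen} Huy, N.Q., Yen, N.D.: Remarks on a conjecture of J. Benoist. Nonlinear Anal. Forum 9, 109--117 (2004)

\bibitem{Isermann} Isermann, H.: Proper efficiency and the linear vector maximum problem. Oper. Res. 22, 189--191 (1974)

\bibitem{Malivert} Malivert, C.: Multicriteria fractional programming. In: Proceedings of the 2nd Catalan Days on Applied Mathematics, pp. 189--198. Presses Universitaires de Perpignan (1995)

\bibitem{Peleg} Peleg, B.: Topological properties of the efficient point set. Proc. Amer. Math. Soc. 35, 531--536 (1972)

\bibitem{Rabin} Rabin, M.O.: Recursive unsolvability of group theoretic problems. Ann. of Math. 67, 172--194 (1958)

\bibitem{RW} Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)

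\bibitem{Smale} Smale, S.: A Vietoris mapping theorem for homotopy. Proc. Amer. Math. Soc. 8, 604--610 (1957)

\bibitem{Yen} Yen, N.D.: Linear fractional and convex quadratic vector optimization problems. In: Ansari, Q.H., Yao, J.-C. (eds.) Recent Developments in Vector Optimization, pp. 297--328. Springer, Berlin (2012)

\bibitem{YenPhuong} Yen, N.D., Phuong, T.D.: Connectedness and stability of the solution sets in linear fractional vector optimization problems. In: Giannessi, F. (ed.) Vector Variational Inequalities and Vector Equilibria, pp. 479--489. Kluwer, Dordrecht (2000)

\bibitem{YenYao} Yen, N.D., Yao, J.-C.: Monotone affine vector variational inequalities. Optimization 60, 53--68 (2011)

\end{thebibliography}

\end{document}
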